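# A Short Convergence Proof for Iterative Min-Max Estimation with Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The min-max estimate for a linear model with bounded data uncertainties is a regularized least-squares solution whose parameter solves a nonlinear secular equation. This holds when the data matrix has full column rank, the observation vector lies outside its column span, and the uncertainty bound is positive and below an explicit threshold. Under these conditions, Sayed, Garulli and Chandrasekaran showed that fixed-point iteration finds the parameter from every positive starting value. This paper derives their theorem, including the existence and uniqueness of the root, from one Cauchy–Schwarz estimate. The argument uses no singular values, derivatives or optimality conditions. The same estimate shows that the limit solves the min-max problem.

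## I. INTRODUCTION

When the data of a least-squares problem are known only within given bounds, it is natural to minimize the worst-case residual. This problem was solved by Chandrasekaran, Golub, Gu and Sayed [1] and, in a closely related form, by El Ghaoui and Lebret [2]. A geometric treatment appears in [3]. In the nondegenerate case, the solution is determined by a scalar equation $\alpha=f(\alpha)$.

The central result of Sayed, Garulli and Chandrasekaran [4, Thm. 2] is that the iterates of $f$ converge to the positive root of this equation. Their proof has two inputs. The first is that the root exists and is unique, which is imported from the singular-value analysis in [1]. The second is that $f'\ge0$, the calculation of which is omitted.

The second input can be obtained by standard means. The function $f$ is proportional to a residual norm divided by a solution norm. Both norms are monotone in $\alpha$, as one sees term by term in singular-value coordinates, or by evaluating two regularized quadratic costs at each other's minimizers. Such monotonicity is commonly used in fixed-point rules for choosing regularization parameters (e.g., [5] and [6, Lemma 4]). It does not count the fixed points, so a separate study of the secular equation or of the convex min-max cost is still needed. The iteration can also be viewed as alternating minimization (see [7, Eqs. (52)–(54)] with a single group). Proofs of that kind combine descent, compactness, optimality conditions and uniqueness of the minimizer.

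In this paper, both inputs come from a single comparison, made between costs that involve *unsquared* norms. It shows that $f$ and a companion function $g$ always move in the same direction. Their product is a positive multiple of $\alpha$, so both must increase. The secular equation then says that the increasing function $g$ takes a prescribed value.

The ingredients have precedents. Lemma 1 below is a weak-duality estimate of the kind underlying [2]. In the $\ell_1$ setting, the analogue of $-g$ is known as the slope of a convex trade-off curve [8]. The closing argument with bounded monotone sequences is that of [4], and is standard for increasing maps with $f(\alpha)/\alpha$ decreasing [9]. The contribution here is the joint proof of the two monotonicity properties in Lemma 2, which makes a separate analysis of the root unnecessary.

## II. PROBLEM FORMULATION

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $b\in\mathbb R^m$ lie outside the column span of $A$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Given bounds $\eta>0$ and $\eta_b\ge0$, the estimation problem is

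$$\min_x\ \max_{\|\delta A\|\le\eta,\ \|\delta b\|\le\eta_b}\|(A+\delta A)x-(b+\delta b)\|. \tag{1}$$

As in [4, Thm. 2], we assume that

$$\eta<\tau,\qquad\text{where }\ \tau=\frac{\|A^Tb\|}{\|b\|}.$$

For $\alpha\ge0$, introduce the regularized solution and its residual,

$$x_\alpha=(A^TA+\alpha I)^{-1}A^Tb,\qquad r_\alpha=b-Ax_\alpha .$$

Both are continuous in $\alpha$. We have $x_\alpha\neq0$ because $A^Tb\ne0$, and $r_\alpha\ne0$ because $b$ is outside the column span. The definition of $x_\alpha$ can be rewritten as

$$A^Tr_\alpha=\alpha x_\alpha. \tag{2}$$

The map to be iterated and its companion are

$$f(\alpha)=\eta\,\frac{\|r_\alpha\|}{\|x_\alpha\|},\qquad g(\alpha)=\frac{\|A^Tr_\alpha\|}{\|r_\alpha\|}. \tag{3}$$

By (2), they are positive for $\alpha>0$ and satisfy

$$f(\alpha)\,g(\alpha)=\eta\,\alpha. \tag{4}$$

**Remark.** The function $f$ is the one in [4, Eq. (4)], where it is written in coordinates. Indeed, if $A=U\,\mathrm{col}\{\Sigma,0\}\,V^T$ is an SVD and $U^Tb=\mathrm{col}\{c,d\}$, then

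$$\|x_\alpha\|=\|\Sigma(\Sigma^2+\alpha I)^{-1}c\|,\qquad \|r_\alpha\|^2=\|d\|^2+\alpha^2\|(\Sigma^2+\alpha I)^{-1}c\|^2 .$$

These expressions are not used below.

## III. A BASIC INEQUALITY

Each $x_\alpha$ minimizes a sum of unsquared norms, with weight $g(\alpha)$.

**Lemma 1.** *In the setting of Section II, for every $\alpha>0$ and every $x\ne x_\alpha$,*

$$\|r_\alpha\|+g(\alpha)\|x_\alpha\|\;<\;\|b-Ax\|+g(\alpha)\|x\|.$$

*Proof:* By the Cauchy–Schwarz inequality,

$$\frac{r_\alpha^Tb}{\|r_\alpha\|}=\frac{r_\alpha^T(b-Ax)+(A^Tr_\alpha)^Tx}{\|r_\alpha\|}\;\le\;\|b-Ax\|+g(\alpha)\|x\| \tag{5}$$

for all $x$. By (2), equality holds at $x=x_\alpha$. Conversely, equality requires $b-Ax=s(b-Ax_\alpha)$ for some scalar $s$. Then $(1-s)b$ is in the column span of $A$, so $s=1$, and full rank gives $x=x_\alpha$. ■

**Lemma 2.** *In the setting of Section II, both $f$ and $g$ are strictly increasing on $(0,\infty)$.*

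*Proof:* Take two distinct positive numbers, and name them $\alpha$ and $\beta$ so that $\Delta=\|x_\alpha\|-\|x_\beta\|\ge0$. We have $x_\alpha\ne x_\beta$, since otherwise (2) would give $(\alpha-\beta)x_\alpha=0$. Apply Lemma 1 at $\alpha$ with $x=x_\beta$, and at $\beta$ with $x=x_\alpha$:

$$0\;\le\; g(\alpha)\,\Delta\;<\;\|r_\beta\|-\|r_\alpha\|\;<\;g(\beta)\,\Delta .$$

Hence $g(\alpha)<g(\beta)$. Also $\|r_\alpha\|<\|r_\beta\|$ while $\|x_\alpha\|\ge\|x_\beta\|$, so $f(\alpha)<f(\beta)$. Multiplying these two conclusions and using (4) gives $\alpha<\beta$. Thus, of any two parameters, the smaller has the smaller value of both $f$ and $g$. ■

## IV. CONVERGENCE OF THE ITERATION

We can now prove [4, Thm. 2], together with the fact from [1] on which it relies.

**Theorem 1.** *Let $A$ have full column rank, let $b$ lie outside its column span, and let $0<\eta<\tau$. Then $\alpha=f(\alpha)$ has exactly one positive solution $\hat\alpha$. For every $\alpha^{(0)}>0$, the sequence $\alpha^{(i+1)}=f(\alpha^{(i)})$ converges monotonically to $\hat\alpha$.*

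*Proof:* By (2), $g(0)=0$. As $\alpha\to\infty$, we have $x_\alpha\to0$ and $r_\alpha\to b$, so $g(\alpha)\to\tau$. Being continuous and strictly increasing, $g$ takes the value $\eta$ at exactly one point $\hat\alpha>0$. Since $f(\alpha)/\alpha=\eta/g(\alpha)$, this is the only positive fixed point of $f$.

The same identity and Lemma 2 give

$$\begin{aligned}
\alpha<f(\alpha)<\hat\alpha&\qquad\text{for }0<\alpha<\hat\alpha,\\
\hat\alpha<f(\alpha)<\alpha&\qquad\text{for }\alpha>\hat\alpha .
\end{aligned}$$

The iterates are therefore monotone and remain between $\alpha^{(0)}$ and $\hat\alpha$. Their limit is positive and, by continuity, is a fixed point of $f$. Hence it is $\hat\alpha$. ■

The proof is now complete. The following remarks and Section V record some by-products.

**Remark 1.** Lemma 2 and (4) give $1<f(\beta)/f(\alpha)<\beta/\alpha$ for $0<\alpha<\beta$. Thus $f$ is contractive in the sense that it strictly decreases the distance $|\log\alpha-\log\beta|$. No uniform contraction constant is claimed.

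**Remark 2.** The assumption that $b$ lies outside the column span is also made in [4], where it gives $f(0)>0$. Without it there may be no positive root: for $A=b=1$ we get $\tau=1$ and $f(\alpha)=\eta\alpha$. However, if the other hypotheses hold and a positive root exists, then uniqueness and convergence remain true.

To see this, note that $r_\alpha\ne0$ by (2), so only the strictness in Lemma 1 needs checking. Equality in (5) at some $x\ne x_\alpha$ would force $x=tx_\alpha$ with $t\neq1$, and would make $b-Ax=r_\alpha+(1-t)Ax_\alpha$ a multiple of $r_\alpha$. Then $Ax_\alpha=\alpha^{-1}AA^Tr_\alpha$ and $b=r_\alpha+Ax_\alpha$ would be multiples of $r_\alpha$, so $b$ would be an eigenvector of $AA^T$. For every $\beta>0$, the residual $r_\beta=\beta(AA^T+\beta I)^{-1}b$ would be a multiple of $b$. This gives $g(\beta)=\tau>\eta$, contradicting the existence of a root.

## V. THE MIN-MAX ESTIMATE

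Lemma 1 also recovers the solution formula of [1].

**Theorem 2.** *Under the hypotheses of Theorem 1, the unique solution of (1) is $x_{\hat\alpha}$, and $x_{\alpha^{(i)}}\to x_{\hat\alpha}$ for every $\alpha^{(0)}>0$.*

*Proof:* By the triangle inequality, the inner maximum in (1) is at most

$$\|b-Ax\|+\eta\|x\|+\eta_b. \tag{6}$$

As in [1], this bound is attained: choose unit vectors $u,v$ with $Ax-b=\|Ax-b\|u$ and $x=\|x\|v$, and take $\delta A=\eta uv^T$ and $\delta b=-\eta_bu$. Since $g(\hat\alpha)=\eta$, Lemma 1 says that $x_{\hat\alpha}$ is the unique minimizer of (6). Convergence follows from Theorem 1 and the continuity of $x_\alpha$. ■
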